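\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathbf{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Near}{\operatorname{Near}}
\newcommand{\Top}{\operatorname{Top}}
\newcommand{\Bottom}{\operatorname{Bottom}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Hierarchical Clustering using Random and Corrupted Similarities:\\ Efficient Recovery and the Limit of Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchies are often inferred from pairwise similarities that are both incomplete and unreliable. We study an arbitrary binary hierarchy on $N$ items under the Tight Clustering condition. Each similarity is replaced by an adversarial value with probability $q$ and is then observed with probability $p$. For every fixed $q<1/2$, we give a polynomial-time algorithm that locates all clusters of size at least $n\gtrsim\log^2N$, each to within any fixed fraction of $n$ items, at sampling rate $p=O(\log N/n)$. For clusters of linear size this is $O(N\log N)$ similarities. We then determine the best possible accuracy. Up to constants it is $1+p^{-1}(\log N/(pn))^{1/d}$ whenever $pN\ge N^{\Omega(1)}$, and the same formula holds up to a logarithmic factor at smaller admissible rates. Here $d$ is the least degree of a polynomial that approximates $\sgn y$ with error below $1-2q$ on $1-2q\le|y|\le1$. The exponent therefore has infinitely many phase transitions in $q$. The first, at $q=1-1/\sqrt2$, is the breakdown point of exact recovery.
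\end{abstract}

\section{Introduction}

Routing trees, phylogenies and product taxonomies are all inferred from similarities between pairs of items. Two difficulties tend to come together in these applications. Only a small fraction of the pairs is measured, often with no control over which ones, and some of the measurements are wrong.

Earlier work treats the two difficulties separately under the \emph{Tight Clustering} (TC) condition, which says that each member of a cluster is more similar to the other members than to any outsider. Eriksson, Dasarathy, Singh and Nowak \cite{edsn} tolerate a random set of outliers using $O(N\log^2N)$ similarities. They choose the pairs adaptively, assume balanced splits, and need an outlier rate below $1-1/\sqrt2$. Eriksson \cite{eriksson} observes each pair with probability $p$ and allows no outliers. He argues that single linkage finds all clusters of size at least $n$ once $p$ is of order $\log N/n$, and leaves robustness to outliers open. Other guarantees use complete similarities on a set of items \cite{blg}, adaptive queries \cite{kbxs,ek}, a block model \cite{dkgt}, or directly sampled quartets \cite{aclm}. Our corruption model is also the weak oracle of \cite{bdjw}, in which \cite{agjlv} approximate spanning trees from the complete corrupted matrix. This leaves the following question. \emph{How accurately can an arbitrary hierarchy be recovered from a random sample of similarities, a constant fraction of which are outliers?}

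We first show that a sampling rate of order $\log N/n$ suffices, in polynomial time, for every outlier rate $q<1/2$ and every tree shape. Splits with two large sides are recovered exactly, and every cluster of size at least $n$ is located to within a small fraction of $n$ items. The bound on $q$ cannot be relaxed, since at $q=1/2$ an entrywise random mixture of two similarity matrices could have come from either.

We then determine the minimax error. It is governed by an odd integer $d(q)$ from approximation theory. For clusters of linear size, a bounded error requires and is achieved by
\[
\Theta\!\left(N^{2-\frac1{d+1}}(\log N)^{\frac1{d+1}}\right)
\]
random similarities. The exponent is $3/2$ for $q<1-1/\sqrt2$, then $7/4$ until $q\approx0.365$, and it climbs towards $2$ through infinitely many further jumps. The estimator attaining the minimax error uses exhaustive search in its last step.

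These results also correct a statement in \cite{eriksson}. The argument there uses that \emph{all} similarities inside a cluster exceed \emph{all} those leaving it, whereas TC compares only similarities that share an item. Under TC as defined, exact recovery needs $p\gtrsim\sqrt{\log N/n}$ even without outliers. Under the stronger condition, we obtain exact recovery at the rate claimed in \cite{eriksson} for every $q<1/2$.

Several tools are borrowed. Voting and medians are used against outliers in \cite{edsn,blg,bdjw}. Our cells are a spectral form of weak regularity \cite{fk}. The duality between polynomial estimators and moment matching is standard in functional estimation \cite{cailow,wuyang}. Our equilibrium argument is modelled on maximal lotteries \cite{fishburn}, and the reduction to comparisons by Ramsey's theorem follows \cite{msm}. The rows of a TC matrix behave like the miscalibrated reviewers of \cite{wangshah}.

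Section~\ref{sec:notation} sets up the model and isolates the subproblem that produces $d(q)$. Section~\ref{sec:main} states the results and Section~\ref{sec:conclusions} concludes. The remaining proofs are in the Appendix.

\section{Hierarchical Clustering and Notation}\label{sec:notation}

Let $\X=\{1,\dots,N\}$. A \emph{hierarchy} is a family of nonempty subsets of $\X$, any two of which are nested or disjoint. The unknown hierarchy $\cT$ is a binary tree with root $\X$ and singleton leaves. Its members are the \emph{clusters}. Logarithms are natural.

\begin{definition}
A symmetric matrix $S=(s_{xy})$ satisfies \textbf{TC} if $s_{ax}>s_{ay}$ whenever a cluster contains the distinct items $a,x$ but not $y$. It satisfies \textbf{uniform TC} if, for each cluster $C$, every similarity inside $C$ exceeds every similarity between $C$ and $\X\setminus C$.
\end{definition}

We always assume TC. Each unordered pair is an \emph{outlier} independently with probability at most $q$, and is \emph{clean} otherwise. An adversary who knows $\cT$, $S$ and the outlier set chooses a symmetric matrix $Y$ that agrees with $S$ on clean pairs. Then a set $\Omega$ is drawn, independently of everything else, containing each pair independently with probability $p$. An estimator sees $\Omega$ and the entries of $Y$ on $\Omega$, and knows $p$ and $q$.

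\begin{definition}
A hierarchy $\widehat\cT$ \textbf{resolves} $\cT$ at $(n,w)$ if for every cluster $C$ with $|C|\ge n$ there are $C^-,C^+\in\widehat\cT$ with
\[
C^-\subseteq C\subseteq C^+,\qquad |C^+\setminus C^-|<w .
\]
We write $w^*=w^*(N,n,p,q)$ for the least positive integer $w$ at which some estimator achieves this with probability at least $1/2$ on every instance.
\end{definition}

The case $w=1$ is \emph{exact recovery}: every cluster of size at least $n$ appears in $\widehat\cT$. Extra sets must be allowed in $\widehat\cT$, because the trees $((A,x),y)$ and $(A,(x,y))$ can differ in a single similarity.

Our estimators follow Algorithm~\ref{alg:main}. It uses a scale $m\le n/5$ and a small constant $\eps\le(1-2q)/30$ depending only on $q$.

\begin{definition}
A \textbf{seed} is a set $A$ with $m/2\le|A|\le3m$ for which some cluster $C_A$ satisfies $|A\triangle C_A|\le\eps|A|$. Any such cluster is a \textbf{core} of $A$.
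\end{definition}

\begin{algorithm}[h]
\caption{Robust clustering from random similarities}\label{alg:main}
\textbf{Given:} the observed entries of $Y$ and the scale $m$.
\begin{enumerate}
\item Find a family of seeds.
\item From pairs of seeds, compute a family $\cB$ of true clusters, with a seed $A_D$ for each $D\in\cB$. Let $D^\circ$ be the union of the members of $\cB$ strictly inside $D$.
\item For each $D\in\cB$, use the rows indexed by $A_D$ to build a chain $\cG_D$ of nested sets, including $\emptyset$ and $\X$.
\end{enumerate}
\textbf{Output:} the nonempty sets $D^\circ\cup(G\cap D)$ with $D\in\cB$ and $G\in\cG_D$.
\end{algorithm}

\subsection{Canonical Subproblem}

Consider a cluster $A$ of size $n$, a cluster $W$ of size $w\le 1/p$, and one more item $z$. We must decide whether $z$ or $W$ joins $A$ first. Since TC does not relate the scales of different rows, row $a\in A$ may reveal only the rank of $z$ among $W$. Rescale this rank to $y\in[-1,1]$. If $z$ joins first, then $y$ is at least about $1-2q$ in the rows where $(a,z)$ is clean, and is arbitrary in the rest. If $W$ joins first, the picture is reflected.

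A row that samples $z$ and $k$ items of $W$ sees only the first $k$ moments of the law of $y$. So the difficulty is set by how many moments the adversary can match.

\begin{definition}
For $0\le q<1/2$, let $d=d(q)$ be the least degree of a real polynomial $g$ with
\[
|g(y)-\sgn y|<1-2q\qquad\text{whenever } 1-2q\le|y|\le1 .
\]
\end{definition}

This number is finite by Weierstrass' theorem, and odd because $g$ may be replaced by its odd part. The best linear error is $q/(1-q)$, so $d=1$ exactly when $q<1-1/\sqrt2$. Numerically, $d=3$ from there until $q\approx0.365$. Theorem~5 of \cite{ey} gives $d(q)\sim\frac1{1-2q}\log\frac1{1-2q}$ as $q\to1/2$.

\begin{lemma}\label{lem:dual}
(a) There is an odd polynomial $g$ of degree at most $d$ with $|g|\le1$ on $[-1,1]$ and $(1-q)g>q$ on $[1-2q,1]$.

(b) There are probability measures $\mu$ on $[1-2q,1]$ and $\nu$ on $[-1,1]$ such that all odd moments of $\pi=(1-q)\mu+q\nu$ of order less than $d$ vanish.
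\end{lemma}

The proof is in Section~\ref{app:dual}. About $np(pw)^d$ rows sample $z$ together with $d$ items of $W$. Asking for $\log N$ such rows suggests the rate that we prove in Theorem~\ref{thm:minimax}.

\section{Main Results}\label{sec:main}

We work under the assumption
\begin{equation}\label{eq:range}
K\log N\,\max\{1/p,\ \log N\}\ \le\ n\ \le\ N/2 ,
\end{equation}
where $K$ is a sufficiently large constant. In particular, $N$ is large.

\begin{theorem}\label{thm:efficient}
Fix $q<1/2$ and $0<\alpha\le1$. There are a constant $K$ and a polynomial-time algorithm such that, under \eqref{eq:range} and with probability at least $1-1/N$, the output
\begin{enumerate}
\item[(a)] resolves $\cT$ at $(n,\alpha n)$, and
\item[(b)] contains both children of every cluster whose children each have at least $\alpha n$ items.
\end{enumerate}
Under uniform TC, a polynomial-time variant achieves exact recovery with the same probability.
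\end{theorem}
\begin{proof}
Take $m=\lfloor\alpha n/5\rfloor$ and combine Propositions~\ref{prop:seeds}, \ref{prop:skeleton} and~\ref{prop:coarse}.
\end{proof}

Propositions~\ref{prop:seeds}--\ref{prop:fine} assume \eqref{eq:range} and this value of $m$. Each holds with probability $1-O(N^{-2})$.

\begin{proposition}\label{prop:seeds}
A family of seeds can be computed in polynomial time such that every cluster of size at least $m$ contains a core of one of them.
\end{proposition}

From now on, seeds and cores refer to this family. Although seeds are only approximate, they determine the large splits exactly.

\begin{proposition}\label{prop:skeleton}
A family $\cB\subseteq\cT$ with $\X\in\cB$ can be computed in polynomial time, together with seeds $A_D$ whose cores lie in $D$, such that:
\begin{enumerate}
\item[(a)] If both children of a cluster contain cores, then both belong to $\cB$.
\item[(b)] If $C$ is a cluster with $|C|\ge n$, and $D$ is the smallest member of $\cB$ containing $C$, then $C$ contains $D^\circ$ and the cores of $A_D$.
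\end{enumerate}
\end{proposition}

The output of Algorithm~\ref{alg:main} is thus a hierarchy containing $\cB$, since the sets contributed by $D$ form a chain between $D^\circ$ and $D$. Moreover, let $C$ and $D$ be as in (b). If $G^-\subseteq C\subseteq G^+$ with $G^\pm\in\cG_D$, then the output sets $D^\circ\cup(G^\pm\cap D)$ also bracket $C$, and their difference is no larger. It remains to build the chains.

\begin{proposition}\label{prop:coarse}
Chains can be computed in polynomial time for which the output resolves $\cT$ at $(n,4m)$. Under uniform TC, chains can be computed in polynomial time for which it resolves $\cT$ at $(n,1)$.
\end{proposition}

Our second theorem gives the best accuracy of any estimator.

\begin{theorem}\label{thm:minimax}
Fix $q<1/2$ and let $d=d(q)$. There is a constant $K$ such that, under \eqref{eq:range},
\[
\frac1{16p}\left(\frac{\log(pN)}{pn}\right)^{1/d}\ \le\ w^*\ \le\ K+\frac Kp\left(\frac{\log N}{pn}\right)^{1/d}.
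\]
The upper bound is attained with probability at least $1-1/N$.
\end{theorem}
\begin{proof}
For the upper bound, take $\alpha=1$ and use Propositions~\ref{prop:seeds}, \ref{prop:skeleton} and~\ref{prop:fine}. The lower bound is Proposition~\ref{prop:lower}.
\end{proof}

Since $w^*\ge1$, this determines $w^*$ up to a constant factor whenever $pN\ge N^{c}$ for a fixed $c>0$.

\begin{proposition}\label{prop:fine}
There is an integer $b=O\big(1+p^{-1}(\log N/(pn))^{1/d}\big)$ with $13b\le n$ for which the following holds. For each seed $A$ one can compute a chain such that every cluster $C\supseteq C_A$ satisfies $G^-\subseteq C\subseteq G^+$ and $|G^+\setminus G^-|<13b$ for some members $G^\pm$ of the chain.
\end{proposition}

\begin{proposition}\label{prop:lower}
Let $N$ be large, $pn\ge\log N$ and $n\le N/2$. Suppose that $w$ is a positive integer with $w\le\frac1{16p}(\log(pN)/(pn))^{1/d}$, or that $w=1$ and $d\ge3$. Then every estimator has an instance on which it resolves $\cT$ at $(n,w)$ with probability $o(1)$. This holds even if the outlier values are fixed before the outlier set is drawn.
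\end{proposition}

\subsection{Sampling Rate Required for a Given Accuracy}

\begin{theorem}\label{thm:rates}
Fix $q<1/2$. There is a constant $K$ such that the following hold for $K\log^2N\le n\le N/2$ and $N\to\infty$.
\begin{enumerate}
\item[(a)] For each fixed $w\ge2K$, the sampling rate needed to resolve $\cT$ at $(n,w)$ is $\Theta\big((\log N/n)^{1/(d+1)}\big)$.
\item[(b)] If $q<1-1/\sqrt2$, the sampling rate needed for exact recovery is $\Theta\big(\sqrt{\log N/n}\big)$, and this order is achieved in polynomial time.
\item[(c)] If $q\ge1-1/\sqrt2$, exact recovery is impossible even when $p=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $p=c(\log N/n)^{1/(d+1)}$ with $c>0$ fixed. For large $N$, condition \eqref{eq:range} holds and $pN\ge\sqrt N$. Theorem~\ref{thm:minimax} gives $w^*\le2K$ when $c=1$, and shows that $w^*$ exceeds any given constant when $c$ is small. Since an estimator may discard observations, this proves (a) and the lower bound in (b). The algorithm for (b) is at the end of Section~\ref{app:coarse}. Part (c) is contained in Proposition~\ref{prop:lower}.
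\end{proof}

For example, take $n=N/10$ and about $N^{3/2}$ observed similarities. With $25\%$ outliers, every cluster of size at least $n$ can be located to within $\Theta(\log N)$ items. With $30\%$ outliers, the best possible error is $\Theta((N\log N)^{1/3})$.

\section{Conclusions}\label{sec:conclusions}

A sampling rate of order $\log N/n$ reveals the large-scale structure of any TC hierarchy at every outlier rate below one half. The finer structure has a cost whose exponent is a step function of the outlier rate, determined by polynomial approximation of the sign function.

Three questions remain. The running time in Theorem~\ref{thm:efficient} has a large exponent depending on $q$, and a practical algorithm would be valuable. We do not know whether the full rate of Theorem~\ref{thm:minimax} is attainable in polynomial time. Finally, when $pN=N^{o(1)}$ the two bounds differ by a factor of order $(\log N/\log(pN))^{1/d}$.

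\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:dual}}\label{app:dual}

Put $y_0=1-2q$ and $d=2k+1$.

(a) If $q=0$, take $g(y)=y$. Otherwise let $g_0$ be the best uniform approximation to $1$ on $[y_0,1]$ from the span of $y,y^3,\dots,y^d$. Its error $E$ satisfies $0<E<y_0$. By Chebyshev's alternation theorem, the error is attained at $k+2$ or more points, so $g_0'$ has at least $k$ zeros in $(y_0,1)$. As $g_0'$ is even and has degree at most $2k$, it has no zero in $[-y_0,y_0]$. Hence $|g_0|\le1+E$ on $[-1,1]$. On $[y_0,1]$, the polynomial $g=g_0/(1+E)$ is at least $\frac{1-E}{1+E}>\frac{1-y_0}{1+y_0}=\frac q{1-q}$.

(b) There is nothing to prove if $d=1$. Otherwise, the vectors of odd moments of order less than $d$ of the measures $(1-q)\mu+q\nu$ form a compact convex set. Suppose it omits the origin. Separation gives an odd polynomial $g$ of degree less than $d$ with
\[
(1-q)\min_{[y_0,1]}g+q\min_{[-1,1]}g>0 .
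\]
Scale $g$ so that $\max_{[-1,1]}|g|=1$. Then $t=\min_{[y_0,1]}g$ exceeds $q/(1-q)$. So $2g/(1+t)$ approximates $\sgn$ with error at most $\frac{1-t}{1+t}<y_0$, contradicting the definition of $d$. \qed

\subsection{Outliers, Votes and Cells}\label{app:tools}

Set $Y_{aa}=s_{aa}=+\infty$ and regard $(a,a)$ as clean. Write $x\succ_a y$ if $Y_{ax}>Y_{ay}$, with ties broken by index. We use TC in the form
\begin{equation}\label{eq:tc}
a,x\in C\in\cT,\quad y\notin C,\quad (a,x),(a,y)\text{ clean}\quad\Longrightarrow\quad x\succ_a y .
\end{equation}
Call $x$ \emph{bad} for a set $B$ if it forms more than $(q+\eps)|B|$ outlier pairs with $B$. Let $\kappa=20/\eps^3$ and $h=\lceil\kappa\log N\rceil$.

\begin{lemma}\label{lem:spread}
With probability at least $1-N^{-2}$:
\begin{enumerate}
\item[(a)] For every set $B$ with $|B|\ge h$, fewer than $h$ items are bad for $B$.
\item[(b)] No item is bad for a cluster of size at least $h$.
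\item[(c)] For every cluster $C$ with $|C|\ge h$ and every set $W$ with $|W|\ge\kappa$, at most $\eps|C|$ items of $C$ are bad for $W$.
\end{enumerate}
\end{lemma}
\begin{proof}
An unordered pair occurs at most twice in $E\times B$. By Hoeffding's inequality, all items of $E$ are bad for $B$ with probability at most $\exp(-\eps^2|E||B|)$. For (a), take $|E|=h$ and sum over the at most $N^{2|B|}$ choices for each size of $B$. For (b), there are at most $2N^2$ choices. For (c), a given $C$ and size $|W|=k$ contribute at most $2^{|C|}N^k\exp(-\eps^3|C|k)\le N^{-9k}$.
\end{proof}

For all upper bounds we fix an outlier set with these properties, and fix $Y$. Call $x$ \emph{$A$-regular} if it forms at most $(q+3\eps)|A|$ outlier pairs with $A$. If $|A|\ge h$, fewer than $h$ items fail to be $A$-regular. If $A$ is a seed, every item is $A$-regular, by (b) applied to a core.

A \emph{batch} of rate $\rho$ contains each ordered pair independently with probability $\rho$. Independent batches whose rates sum to at most $p/2$ need a given unordered pair with probability at most $p$. They can therefore be generated from $\Omega$ by auxiliary coin tosses. Each stage below uses fresh batches on sets determined by earlier stages.

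Let $\kappa'$ be a large constant. A statement holds \emph{reliably} if, given $Y$ and the earlier batches, it fails with probability at most $N^{-c\kappa'}$, where $c>0$ does not depend on $\kappa'$. We use at most $N^{c'}$ such statements, where $c'$ does not depend on $\kappa'$ either. So all hold together with probability $1-N^{-2}$. We choose $\kappa'$ after all accuracy parameters, and $K$ last. The sets supplied to the next two lemmas always have size $\Omega(m)$, so their lower bounds in terms of $h$ follow from \eqref{eq:range}.

Given sets $A,B$ and a batch, let $\theta_a$ be a $\succ_a$-median of the items of $B$ sampled in row $a$. Let $\Near(A,B)$ be the set of $x\in\X$ such that $x\succ_a\theta_a$ for more than half of the rows $a\in A$ that sample $x$.

\begin{lemma}[Votes]\label{lem:vote}
Let $|A|,|B|\ge\max\{h/\eps,\ \kappa'\log N/\rho\}$. Reliably, for every cluster $C$ with $|A\setminus C|\le\eps|A|$ and every $A$-regular item $x$:
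\begin{enumerate}
\item[(a)] if $x\in C$ and $|B\cap C|\le\eps|B|$, then $x\in\Near(A,B)$;
\item[(b)] if $x\notin C$ and $|B\setminus C|\le\eps|B|$, then $x\notin\Near(A,B)$.
\end{enumerate}
\end{lemma}
\begin{proof}
At least a fraction $1-q-5\eps\ge\frac12+\eps$ of the rows $a\in A$ lie in $C$, are not bad for $B$, and have $(a,x)$ clean. By \eqref{eq:tc}, such a row puts at least a fraction $1-q-2\eps$ of $B$ below $x$ in case (a), and above $x$ in case (b). By Chernoff's inequality, all these majorities persist in the sample. Take a union bound over $C$, $x$ and $a$.
\end{proof}

\begin{lemma}[Cells]\label{lem:cells}
For each accuracy $0<\delta<1$ there is $k_0=k_0(\delta,q)$ with the following property. Let $P\subseteq\X$ have size $M\ge\max\{8h/\delta,\ \kappa'\log N/\rho\}$. Using two batches of rate $\rho$, one can partition $P$ into at most $k_0$ cells in polynomial time. Reliably, for every cluster $C$, the set $C\cap P$ differs from some union of cells in at most $\delta M$ items.
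\end{lemma}
\begin{proof}
Let $k=\lceil4/(\eps\delta)\rceil$ and $\xi=\eps\delta^{3/2}/10$. In each row $a\in P$, sort the items of $P$ sampled in the first batch and cut them into $k$ nearly equal groups. Let $\theta_{a,i}$ be the top item of group $i$. Reliably, each upper set $U$ of $(P,\succ_a)$ contains $\rho|U|\pm\eps\delta\rho M/10$ sampled items. Each upper set then differs in at most $\eps\delta M$ items from one of the sets $\{x\in P:x\succ_a\theta_{a,i}\}$.

Define the $kM\times M$ matrix $Q$ by $Q_{(a,i),x}=\mathbf 1[x\succ_a\theta_{a,i}]$. Let $\widetilde Q$ equal $Q/\rho$ where $(a,x)$ is in the second batch, and $0$ elsewhere. Then $\widetilde Q-Q$ is a sum of independent centered matrices of norm at most $R=\sqrt k/\rho$, and both of its matrix variances have norm at most $v=kM/\rho$. The matrix Bernstein inequality \cite[Theorem 1.6]{tropp} gives
\[
\Pr\big(\|\widetilde Q-Q\|\ge t\big)\le(k+1)M\exp\left(-\frac{t^2}{2v+2Rt/3}\right).
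\]
So reliably $\|\widetilde Q-Q\|\le\xi M$.

Let $v_1,\dots,v_r$ be the right singular vectors of $\widetilde Q$ with singular value above $2\xi M$, and let $\Pi$ project onto their span. Since $\|Q\|_F^2\le kM^2$, Weyl's inequality gives $r\le k/\xi^2$. Also $\|Q(I-\Pi)\|\le3\xi M$. Put the items with $\sum_iv_i(x)^2>2r/(\delta M)$ into one exceptional cell, which has at most $\delta M/2$ items. Partition the other items by rounding each $\sqrt M\,v_i(x)$ down to a multiple of $\xi^2/k$. The number of cells is bounded in terms of $\delta$ and $q$.

Suppose the conclusion fails for $C$. Within each ordinary cell, match as many items of $C$ as possible to items outside $C$. The union of the ordinary cells in which $C$ has a majority errs on more than $\delta M$ items. So the matched sets $U\subseteq C$ and $W\subseteq P\setminus C$ have equal size at least $\delta M/2$. For $f=\mathbf 1_U-\mathbf 1_W$, the matching gives $|\langle v_i,f\rangle|\le\xi^2\sqrt M/k$. Hence $\|\Pi f\|\le\xi\sqrt{M/k}$, and
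\[
\|Qf\|\le\sqrt kM\|\Pi f\|+3\xi M\|f\|\le4\xi M^{3/2}.
\]

On the other hand, at least $|U|-2h\ge\delta M/4$ rows $a\in U$ are bad for neither $U$ nor $W$. In such a row, consider the upper set ending at the lowest clean item of $U$. By \eqref{eq:tc}, the sum of $f$ over it is at least $(1-2q-2\eps)|U|\ge2\eps\delta M$. So $(Qf)_{(a,i)}\ge\eps\delta M$ for some $i$. Therefore $\|Qf\|\ge\eps\delta M\sqrt{\delta M/4}=5\xi M^{3/2}$, a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:seeds}}

Put $\beta=\eps/6$ and $\eta=\eps\beta/4$. A \emph{piece} is a set $D'\setminus D$, where $D'$ is a cluster and $D\subseteq D'$ is a cluster or empty. We first list approximations to all large pieces, and then remove the candidates that are not seeds.

\begin{lemma}\label{lem:list}
Using batches of total rate $O(\kappa'\log N/m)$, one can compute in polynomial time a list $\cL$ of sets with the following property. Reliably, every piece $I$ with $|I|\ge m$ satisfies $|B\triangle I|\le\eta|I|$ for some $B\in\cL$.
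\end{lemma}
\begin{proof}
We generate \emph{containers}, starting with $\X$. For each container $P$ of size $M\ge m/2$, compute cells with accuracy $\delta=\eta/1024$ and add all their unions to $\cL$. For every two unions $A,B$ of size at least $M/512$, split $P$ according to membership in $\Near(A,B)$. If both parts have at least $M/512$ items, make both containers.

The recursion has depth at most $512\log N$ and branching at most $2\cdot4^{k_0}$, so it takes polynomial time. Let $M_i=(511/512)^iN$. Containers with size in $(M_{i+1},M_i]$ share three batches of rate $1024\kappa'\log N/M_i$. They descend only from containers with smaller $i$, so these batches are fresh. The rates form a geometric series with the stated sum.

Fix a piece $I=D'\setminus D$ with $|I|\ge m$. We claim that if $|I\cap P|<M/256$, then some child container retains all but $h$ items of $I\cap P$.

Walk down $\cT$, always into the child with the larger share of $P$. The share at most halves at each step. So there are clusters $C_1\subset\dots\subset C_4$ with $4^{i-5}M<|C_i\cap P|\le2\cdot4^{i-5}M$. Put $C_0=\emptyset$ and $C_5=\X$. Each of the five layers $L_i=(C_{i+1}\setminus C_i)\cap P$, for $0\le i\le4$, has at least $M/256$ items.

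Suppose $I$ meets $L_i$ and $L_j$ with $j\ge i+2$. Then $D'\supseteq C_{i+2}$, and $D$ does not contain $C_{i+1}$. If $D$ is disjoint from $C_{i+1}$, then $I\supseteq L_0$. Otherwise $D\subseteq C_{i+1}$ and $I\supseteq L_{i+1}$. Both are impossible by size. Thus $I\cap P$ lies in two consecutive layers. So for some $i\in\{1,2,3\}$ it lies entirely inside $C_i$ or entirely outside $C_{i+1}$.

Choose unions of cells $A$ and $B$ within $2\delta M$ items of $L_0$ and $L_i$. By Lemma~\ref{lem:vote}, $\Near(A,B)$ contains every $A$-regular item of $C_i$ and no $A$-regular item outside $C_{i+1}$. Both parts of this split have at least $M/256-h\ge M/512$ items. This proves the claim.

Apply the claim repeatedly. At most $512h\log N\le\eta m/2$ items of $I$ are lost in total, so each container reached is large enough to be processed. We end at a container with $|I\cap P|\ge M/256$. There, some union of cells is within $2\delta M\le\eta|I|/2$ items of $I\cap P$.
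\end{proof}

Now take each $A\in\cL$ whose size $s$ lies in $[m/2,3m]$, and compute its cells with accuracy $\eps\beta$. \emph{Reject} $A$ if some union of cells $A'$ satisfies
\[
|A'|\ge\beta s,\qquad|A\setminus A'|\ge\beta s,\qquad|\Near(A',A\setminus A')\setminus A|\ge\beta s .
\]
This test, and the procedures of the next two subsections, use a bounded number of batches of rate $O(\kappa'\log N/m)$. Together with Lemma~\ref{lem:list}, their total rate is at most $p/4$.

Every cluster of size at least $m$ contains a cluster $C$ with $m\le|C|<2m$. Some $A\in\cL$ has $|A\triangle C|\le\eta|C|\le\eps\beta s/2$. For each $A'$ satisfying the first two inequalities, Lemma~\ref{lem:vote}(b) gives $|\Near(A',A\setminus A')\setminus A|\le|C\setminus A|+h<\beta s$. So $A$ is accepted, and $C$ is a core of it.

Conversely, let $A$ be accepted. No cluster $C$ can have all three of $|A\cap C|$, $|A\setminus C|$ and $|C\setminus A|$ at least $2\beta s$. Otherwise a union $A'$ within $\eps\beta s$ items of $A\cap C$ would cause rejection, by Lemma~\ref{lem:vote}(a).

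Let $C$ be a minimal cluster with $|A\setminus C|<2\beta s$. Let $C_1,C_2$ be its children, with $|A\cap C_1|\ge|A\cap C_2|$. Both $|A\cap C_1|$ and $|A\setminus C_1|$ are at least $2\beta s$, so $|C_1\setminus A|<2\beta s$. If $|A\cap C_2|\ge2\beta s$, then likewise $|C_2\setminus A|<2\beta s$, and so $|A\triangle C|<6\beta s$. Otherwise $|A\triangle C_1|<6\beta s$. Since $6\beta=\eps$, the set $A$ is a seed. \qed

\subsection{Proof of Proposition~\ref{prop:skeleton}}

Let $A,B$ be seeds with cores $C_A,C_B$. If the cores are disjoint, then $|A\cap B|\le6\eps m<m/4$. If they are nested, then $|A\cap B|\ge(1-\eps)m/2-6\eps m>m/4$. So we can recognize the pairs with disjoint cores.

For such a pair, let $E$ be the smallest cluster containing both cores, with children $E_A\supseteq C_A$ and $E_B\supseteq C_B$. Say that $x$ \emph{prefers} $A$ if, in row $x$ of a fresh batch, the median of $A$ lies above the median of $B$. We claim that, reliably,
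\[
E_A=\{x\in\Near(A,B):\ x\text{ prefers }A\}.
\]
Let $x\in E_A$. In row $x$, at least a fraction $1-q-4\eps$ of $A$ is clean and inside $E_A$, and at least the same fraction of $B$ is clean and outside $E_A$. By Chernoff's inequality and \eqref{eq:tc}, $x$ prefers $A$. Also $x\in\Near(A,B)$, by Lemma~\ref{lem:vote}(a) applied to $E_A$. By symmetry, items of $E_B$ prefer $B$. Items outside $E$ are not in $\Near(A,B)$, by Lemma~\ref{lem:vote}(b) applied to $E$. This proves the claim.

Let $\cB$ consist of $\X$ and all these sets $E_A$. Assign the seed $A$ to $E_A$, and any seed to $\X$. Part (a) follows.

For (b), let $H$ be a core of $A_D$ or a member of $\cB$ strictly inside $D$. Then $H$ does not contain $C$, either because $|H|\le4m<n$ or by the minimality of $D$. Suppose $H$ is disjoint from $C$. Applying (a) to the smallest cluster containing both gives a member of $\cB$ that contains $C$ and lies strictly inside $D$. This contradicts minimality, so $H\subseteq C$. \qed

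\subsection{Proof of Proposition~\ref{prop:coarse}}\label{app:coarse}

Fix $D\in\cB$, its seed $A=A_D$ and a core $C_A$. For each $B\in\cL$ with $|B|\ge m/2$, compute cells with accuracy $\eps/6$. Form the sets $\Near(A,B')$ for all unions of cells $B'$ with $|B'|\ge|B|/3$. Draw an arc $y\to x$ if $y$ belongs to all of these sets and $x$ belongs to none. The resulting digraph on $\X$ has two properties.

First, \emph{no arc enters a cluster $C\supseteq C_A$ from outside}. If $|B\cap C|\ge|B|/2$, some $B'$ approximates $B\cap C$, and Lemma~\ref{lem:vote}(b) gives $\Near(A,B')\subseteq C$. Then every arc drawn for $B$ starts in $C$. Otherwise some $B'$ approximates $B\setminus C$, and $C\subseteq\Near(A,B')$. Then every such arc ends outside $C$.

Second, \emph{if $C_A\subseteq C\subset C'$ are clusters with $|C'\setminus C|\ge m$, all arcs from $C$ to $\X\setminus C'$ are present}. Take $B\in\cL$ approximating the piece $C'\setminus C$. Each $B'$ has at most $2\eta|B|\le\eps|B'|$ items outside this piece, so $C\subseteq\Near(A,B')\subseteq C'$.

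List the strongly connected components in topological order, and let $\cG_D$ consist of the unions of initial segments. For $C\subset C'$ as in the second property, every item of $C$ lies in an earlier component than every item outside $C'$. So some member of $\cG_D$ lies between $C$ and $C'$.

Now let $|C|\ge n$, with $D$ the smallest member of $\cB$ containing $C$. Walk up from $C$ until at least $m$ items have been added or $D$ is reached. Each step adds fewer than $m$ items, since otherwise Proposition~\ref{prop:skeleton}(a) would contradict the minimality of $D$. This gives an output set $C^+\supseteq C$ with $|C^+\setminus C|<2m$.

Next walk down from $C$ towards $C_A$ until at least $m$ items have been removed, which is possible because $|C|-|C_A|\ge m$. If every step removes fewer than $m$ items, we obtain an output set $C^-\subseteq C$ with $|C\setminus C^-|<2m$. If a step from a cluster $E$ removes at least $m$ items, then both children of $E$ are in $\cB$. In that case $E\subseteq D^\circ\subseteq C$ and $|C\setminus E|<m$, so we take $C^-=D^\circ$. In both cases $|C^+\setminus C^-|<4m$.

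Under uniform TC, instead sort the items $x$ by decreasing median of the sampled values $Y_{ax}$, $a\in A$. Reliably, most of these values are clean and have $a\in C_A$. Let $C\supseteq C_A$ be a cluster. For $x\in C$ the median is at least the smallest similarity inside $C$. For $x\notin C$ it is at most the largest similarity leaving $C$. So $C$ is an initial segment. \qed

\paragraph{The algorithm for Theorem~\ref{thm:rates}(b).}
Here $(1-q)^2>1/2$, so we may choose $\eps$ with $(1-q)^2\ge\frac12+4\eps$. By Hoeffding's inequality, with probability $1-N^{-2}$ the following holds for all clusters of size at least $m/4$ and all $x\ne y$: both $(a,x)$ and $(a,y)$ are clean for at least a fraction $(1-q)^2-\eps$ of the rows $a$ in the cluster. Hence at least a fraction $\frac12+\eps$ of the rows of a seed $A$ have this property and lie in $C_A$.

Use a batch of rate $p/4$. Say that $x$ beats $y$ if $x\succ_ay$ in most of the rows $a\in A$ that sample both. Suppose $p^2n$ is at least a large multiple of $\log N$. Then reliably every member of a cluster $C\supseteq C_A$ beats every nonmember. Members have at least $N-|C|$ wins and nonmembers have fewer. Sorting by wins makes every such $C$ an initial segment. \qed

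\subsection{Proof of Proposition~\ref{prop:fine}}

Fix a seed $A$ with core $C_A$. In this subsection, $C$ always denotes a cluster containing $C_A$. Let $g(y)=\sum_ig_iy^i$ be as in Lemma~\ref{lem:dual}(a), with Lipschitz constant $\ell$ on $[-1,1]$. By continuity, we may take $\eps$ small enough that, for some constant $\gamma>0$,
\[
(1-q-6\eps)\min_{[1-2q-4\eps,\,1]}g\ -\ (q+6\eps)\ \ge\ 6\gamma .
\]
For a large constant $u_0$ and then a small constant $p_0$, set
\[
\rho=\frac{\min\{p,p_0\}}{16},\qquad
u=\max\left\{u_0,\left\lceil\frac1\rho\Big(\frac{2\kappa'\log N}{\rho m}\Big)^{1/d}\right\rceil\right\},\qquad
b=\lceil2/\eps\rceil\,u .
\]
Then $b$ has the stated order. For $K$ large we have $13b\le n$ and
\begin{equation}\label{eq:params}
\rho b\le1,\qquad\Lambda:=\rho|A|(\rho u)^d\ge\kappa'\log N .
\end{equation}
We use four batches of rate $\rho$, whose total rate is at most $p/4$.

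Let $\sigma_a(x,l)$ be $1$, $0$ or $-1$ according as $x\succ_al$, $x=l$ or $l\succ_ax$. Define the rank and score of $x$ against a set $W$ by
\[
y_a(x,W)=\frac1{|W|}\sum_{l\in W}\sigma_a(x,l),\qquad F(x,W)=\frac1{|A|}\sum_{a\in A}g\big(y_a(x,W)\big).
\]
Let $|W|\ge u_0\ge\kappa$. By Lemma~\ref{lem:spread}, at least a fraction $1-q-6\eps$ of the rows $a\in A$ lie in $C_A$, are not bad for $W$, and have $(a,x)$ clean. Applying \eqref{eq:tc} in these rows, and $|g|\le1$ in the others, gives
\begin{equation}\label{eq:margin}
\begin{aligned}
F(x,W)&\ge6\gamma&&\text{if }x\in C\text{ and }|W\cap C|\le\eps|W|,\\
F(x,W)&\le-6\gamma&&\text{if }x\notin C\text{ and }|W\setminus C|\le\eps|W|.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:estimate}
Two batches of rate $\rho$ give estimates $\widehat F(x,W)$ for all $x$ and all $W$ of size $u$ or $b$ with the following properties. Call $x$ inaccurate for $W$ if $|\widehat F(x,W)-F(x,W)|>\gamma$. Reliably:
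\begin{enumerate}
\item[(a)] every $W$ has fewer than $u/2$ inaccurate items;
\item[(b)] a set $W$ fixed in advance has none.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $W_a$ be the part of $W$ sampled in row $a$ of the first batch. For a constant $\tau>d$, put
\[
\widehat g_a=\mathbf 1\big[|W_a|\le\tau\big]\sum_{i\le d}\frac{g_i}{|W|^i}\sum_{(l_1,\dots,l_i)\in W_a^i}\rho^{-|\{l_1,\dots,l_i\}|}\prod_{r=1}^i\sigma_a(x,l_r).
\]
Let $c_1=\sum_i|g_i|$. Without the indicator, this is an unbiased estimate of $g(y_a(x,W))$, and the absolute values of its terms have total mean at most $c_1$. Given that a particular tuple is sampled, Markov's inequality and $\rho|W|\le1$ show that $|W_a|>\tau$ has probability at most $1/(\tau-d)$. So the bias is at most $c_1/(\tau-d)$, which is at most $\gamma/4$ for large $\tau$. Moreover,
\[
\mathbb E|\widehat g_a|\le c_1,\qquad|\widehat g_a|\le R:=c_1\tau^d(\rho u)^{-d},\qquad\mathbb E\,\widehat g_a^{\,2}\le c_1R .
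\]
The rows are independent. By Bernstein's inequality,
\begin{equation}\label{eq:rows}
\Big|\frac1{|A|}\sum_{a\in A}\widehat g_a-F(x,W)\Big|\le\frac\gamma2,\qquad\frac1{|A|}\sum_{a\in A}|\widehat g_a|\le2c_1,
\end{equation}
except with probability $4e^{-c\Lambda/\rho}\le4e^{-c\Lambda b}$. There are at most $2N^{b+1}$ pairs $(x,W)$. So by \eqref{eq:params}, reliably \eqref{eq:rows} holds for all of them.

Let $\widehat F(x,W)$ be the sum of $\widehat g_a/(\rho|A|)$ over the rows $a\in A$ for which $(a,x)$ is in the second batch. Condition on the first batch. By \eqref{eq:rows}, the summands and the variance of the sum are both $O(1/\Lambda)$. So $x$ is inaccurate for $W$ with probability at most $2e^{-c\Lambda}$, which proves (b).

For fixed $W$, these events are independent over $x$. Hence (a) fails with probability at most $2N^b(2Ne^{-c\Lambda})^{u/2}$. This suffices because $b/u$ is a constant independent of $\kappa'$.
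\end{proof}

Inequality \eqref{eq:margin} says nothing about items that join $C_A$ at the same node. The adversary can make their scores against one another cyclic. The next lemma supplies a useful reference set regardless.

\begin{lemma}\label{lem:equilibrium}
Every set $P$ with $|P|\ge b$ has a subset $W$ of size $b$ such that fewer than $b$ items $x\in P$ have $F(x,W)>\gamma$. The same holds with $-F$ in place of $F$.
\end{lemma}
\begin{proof}
Let $\Delta$ be the set of probability vectors on $P$ with entries at most $1/b$. Extend $y_a$ and $F$ to $\lambda\in\Delta$ by $y_a(x,\lambda)=\sum_l\lambda_l\sigma_a(x,l)$. By Kakutani's fixed point theorem, some $\lambda\in\Delta$ maximizes $\lambda'\mapsto\sum_x\lambda'_xF(x,\lambda)$ over $\Delta$.

In each row, the numbers $y_a(x,\lambda)$ are the midpoints of intervals of lengths $2\lambda_x$ that tile $[-1,1]$. Since $\int_{-1}^1g=0$, it follows that $\sum_x\lambda_xF(x,\lambda)\le\ell/b\le\gamma/2$. Comparing $\lambda$ with the uniform vector on any $b$ items shows that fewer than $b$ items have $F(x,\lambda)>\gamma/2$.

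Select each $l\in P$ independently with probability $b\lambda_l$. Then add or delete items of $P$ to obtain a set $W$ of size exactly $b$. The expected number of changes is at most $\sqrt b$. Before these changes, Doob's $L^2$ inequality bounds by $2\sqrt b$ the expected largest deviation of the count in an upper set of $\succ_a$ from its mean. The rank of $x$ is determined by two upper sets, so
\[
\mathbb E\max_x|y_a(x,W)-y_a(x,\lambda)|\le6/\sqrt b .
\]
Averaging over rows, some $W$ has $|F(x,W)-F(x,\lambda)|\le6\ell/\sqrt b\le\gamma/2$ for all $x$, when $u_0$ is large. The same argument applies to $-g$.
\end{proof}

Take two independent copies $\widehat F$ and $\widehat F'$ of the estimates. We use $\widehat F$ to choose $O(N)$ reference sets by exhaustive search, relying on Lemma~\ref{lem:estimate}(a). By Lemma~\ref{lem:estimate}(b), $\widehat F'$ is then accurate for every item against each chosen set.

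\paragraph{Step 1: approximate clusters of every size.}
Call $V\subseteq\X$ \emph{consistent} if, for every $W\subseteq\X\setminus V$ of size $u$, fewer than $u/2$ items $x\in V$ have $\widehat F(x,W)\le0$. The sets $\emptyset$ and $\X$ are consistent. So is every $C$, by \eqref{eq:margin}.

If $V$ is consistent, then $\min\{|V\setminus C|,|C\setminus V|\}<u$. Otherwise take $W\subseteq C\setminus V$ of size $u$. More than $u/2$ items of $V\setminus C$ are accurate for $W$, and by \eqref{eq:margin} their estimates are negative, a contradiction.

For $0\le r\le N$, let $V'$ be a largest consistent set of size at most $r$, and $V''$ a smallest consistent set of size at least $r$. Add items of $V''\setminus V'$ to $V'$ to obtain a set $V_r$ of size $r$. If $|C|\le r$ then $|C|\le|V'|$. If $|C|\ge r$ then $|C|\ge|V''|\ge|V'|$. Therefore
\begin{equation}\label{eq:cuts}
|C\setminus V_r|<u\quad\text{if }|C|\le r,\qquad\qquad|V_r\setminus C|<2u\quad\text{if }|C|\ge r .
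\end{equation}

\paragraph{Step 2: short lists containing the misplaced items.}
Given $P$ with $|P|\ge b$, choose $W\subseteq P$ of size $b$ such that fewer than $2b$ items $x\in P$ have $\widehat F(x,W)>2\gamma$. Such a set exists by Lemmas~\ref{lem:estimate}(a) and~\ref{lem:equilibrium}. For any such $W$, fewer than $3b$ items of $P$ have $F(x,W)>3\gamma$. Hence
\[
\Top(P)=\{x\in P:\widehat F'(x,W)>4\gamma\}
\]
has fewer than $3b$ items. Since $2u\le\eps b$, \eqref{eq:margin} shows that $\Top(P)\supseteq C\cap P$ whenever $|C\cap P|\le2u$.

Reversing signs gives a set $\Bottom(P)\subseteq P$ of fewer than $3b$ items, which contains $P\setminus C$ whenever $|P\setminus C|\le2u$. If $|P|<b$, let both sets be $P$. For $ib\le N$, define
\[
J_i^-=V_{ib}\setminus\Bottom(V_{ib}),\qquad J_i^+=V_{ib}\cup\Top(\X\setminus V_{ib}).
\]
Both are within $3b$ items of $V_{ib}$. By \eqref{eq:cuts}, $C\subseteq J_i^+$ if $|C|\le ib$, and $J_i^-\subseteq C$ if $|C|\ge ib$.

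\paragraph{Step 3: the chain.}
For $i\ge0$ with $(i+1)b\le N$, choose $B_i\subseteq V_{(i+1)b}\setminus V_{ib}$ of size $b$, and put
\[
H_i=J_i^-\cup\{x\in J_i^+:\widehat F'(x,B_i)>0\}.
\]
For larger $i$, put $H_i=\X$. By \eqref{eq:cuts}, $|B_i\cap C|<u$ if $|C|\le ib$, and $|B_i\setminus C|<2u$ if $|C|\ge(i+1)b$. So \eqref{eq:margin} and Step 2 give
\[
C\subseteq H_i\quad\text{if }|C|\le ib,\qquad\qquad H_i\subseteq C\quad\text{if }|C|\ge(i+1)b .
\]
The chain consists of $G_{-1}=\emptyset$ and the sets $G_i=H_0\cup\dots\cup H_i$.

Let $ib\le|C|<(i+1)b$. Then $G_{i-1}\subseteq C\subseteq G_{i+1}$. Since $|G_{i-1}|\ge(i-4)b$, we have $|C\setminus G_{i-1}|<5b$. If $(i+2)b>N$, then $|G_{i+1}\setminus C|<2b$. Otherwise
\[
|G_{i+1}\setminus C|\le|J_i^+\setminus C|+|J_{i+1}^+\setminus C|\le(2u+3b)+4b\le8b ,
\]
where the second term uses $C\subseteq J_{i+1}^+$ and $|J_{i+1}^+|\le(i+4)b$. Thus $|G_{i+1}\setminus G_{i-1}|<13b$. \qed

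\subsection{Proof of Proposition~\ref{prop:lower}}

\paragraph{The trees.}
Under either hypothesis $2w\le n$. Form $\lfloor N/(2n)\rfloor$ disjoint blocks. Each starts with a base cluster of $n$ items, to which $\lfloor n/(2w)\rfloor$ \emph{gadgets} are attached one after another. A gadget consists of an item $z$ and a cluster $W$ of $2w-1$ items. It is attached at a node with three children $A$, $\{z\}$ and $W$, where $A$ comprises the base and the earlier gadgets of the block. Thus $n\le|A|\le2n$, and there are at least $N/(16w)$ gadgets. Complete this to a tree $\cT_0$ on $\X$ whose other internal nodes are binary.

Give each gadget an independent uniform sign. Obtain $\cT$ by adding the cluster $A\cup\{z\}$ for sign $+$, and $A\cup W$ for sign $-$.

No hierarchy resolves two of these trees at $(n,w)$. Otherwise, at a gadget where their signs differ, it would contain a set $G\supseteq A\cup\{z\}$ with fewer than $w$ items of $W$. It would also contain a set $G'\subseteq A\cup W$ missing fewer than $w$ items of $A\cup W$. These two sets meet in $A$. But $z\in G\setminus G'$, and $G'$ has at least $w$ items of $W$, so neither contains the other.

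\paragraph{The similarities.}
Let $t(x,y)$ be the depth of the lowest common ancestor of $x$ and $y$ in $\cT_0$. At each gadget, for $a\in A$ and $x\in W\cup\{z\}$, set
\[
s_{ax}=t(a,x)+\frac{3a+\zeta_{ax}}{3N+2},\qquad\zeta_{ax}\in[-1,1].
\]
The outlier value of this pair is given by the same formula with $\zeta'_{ax}$ in place of $\zeta_{ax}$. All other pairs have both similarity and outlier value equal to $t(x,y)$.

For sign $+$, draw independently
\[
\zeta_{az}\sim\mu,\qquad\zeta'_{az}\sim\nu,\qquad\zeta_{al}\sim\mathrm{Unif}(-1,1-2q),\qquad\zeta'_{al}\sim\mathrm{Unif}[1-2q,1]\qquad(l\in W),
\]
with $\mu,\nu$ from Lemma~\ref{lem:dual}(b). For sign $-$, negate all these variables.

We check TC. Since $t(x,y)\le s_{xy}<t(x,y)+1$, it holds for the clusters of $\cT_0$. For an added cluster, pairs within $A$ or within $W$ have greater depth than any pair leaving the cluster, and pairs leaving the gadget node have smaller depth than any pair inside it. What remains is $s_{az}>\max\{s_{al},s_{zl}\}$ for sign $+$, and $s_{al}>\max\{s_{az},s_{zl}\}$ for sign $-$. Both hold by construction.

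Make each pair an outlier with probability exactly $q$. In row $a$ of a gadget, the resulting parameters for $W$ are independent and uniform on $[-1,1]$. The parameter for $z$ is independent of them, and has law $\pi$ for sign $+$ and its reflection for sign $-$.

\paragraph{Estimators that use only order.}
Suppose first that the estimator depends only on $\Omega$ and the relative order of the observed values. Different rows and gadgets use disjoint ranges of values. So only the orders within the rows of gadgets can depend on the signs, and these orders are independent given the signs and $\Omega$.

If a row does not observe $z$, its order has the same law for both signs. Suppose it observes $z$ and $k<d$ items of $W$. Each order with $i$ of these items below $z$ has probability
\[
\frac1{i!\,(k-i)!}\int\Big(\frac{1\pm y}2\Big)^i\Big(\frac{1\mp y}2\Big)^{k-i}\,d\pi(y).
\]
By Lemma~\ref{lem:dual}(b), this does not depend on the sign.

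Call a gadget \emph{blind} if no row of $A$ observes both $z$ and at least $d$ items of $W$. Let $\Gamma$ be the number of blind gadgets. Given $\Omega$ and the observed order, the signs of the blind gadgets are still independent and uniform. So the success probability is at most $\mathbb E\,2^{-\Gamma}$.

If $w=1$ and $d\ge3$, every gadget is blind and this is at most $2^{-N/16}$. Under the other hypothesis, $(2wp)^d\le\log(pN)/(8pn)\le1/8$. Gadgets use disjoint sets of pairs, so they are blind independently, each with probability at least
\[
\big(1-p(2wp)^d\big)^{2n}\ge\exp\big(-4np(2wp)^d\big)\ge(pN)^{-1/2}.
\]
There are at least $N/(16w)\ge pN$ gadgets. Hence $\mathbb E\,2^{-\Gamma}\le\exp(-\sqrt{pN}/2)=o(1)$.

\paragraph{Arbitrary estimators.}
Fix any randomized estimator and $\delta>0$. Color each set of $N^2$ positive integers $j_1<\dots<j_{N^2}$ by the following finite table. For every $\Omega$ and every assignment of indices in $\{1,\dots,N^2\}$ to the observed pairs, record the estimator's output probabilities on the corresponding values, rounded down to multiples of $\delta$.

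By Ramsey's theorem there is an infinite set $H$ of integers whose subsets of size $N^2$ all have the same color. The distinct values of any input with entries in $H$ form an initial segment of such a subset. So two inputs with entries in $H$, the same $\Omega$ and the same relative order have output probabilities within $\delta$ of each other.

Before drawing the outlier set, map all similarities and outlier values of our instance increasingly into $H$. This preserves TC and all relative orders. There are finitely many possible outputs, so for small $\delta$ the estimator's success probability exceeds the bound above by at most $1/N$. Finally, some fixed choice of signs and values has success probability no larger than the average. \qed

\end{document}
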